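# A short convergence proof for inexact two-step Newton-type methods without recurrent functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Argyros and Hilout for Newton's method in a Banach space with each step followed by a correction of norm at most $a\|\text{Newton step}\|^{1+b}$. The derivative is assumed to satisfy Lipschitz and center-Lipschitz conditions. We obtain all conclusions of their theorem whenever its scalar recursion keeps positive denominators. Their hypothesis guarantees this except possibly when $a>0$, $0<b<1/2$ and the bound $\eta$ on the first step exceeds $1$. In that range an example shows that the published statement is false. For all values of the constants, their hypothesis still gives convergence, with explicit geometric error bounds, provided the domain contains an explicit ball.

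*2020 Mathematics Subject Classification.* 65J15, 65H10, 47J25.

*Key words and phrases.* Inexact two-step Newton-type method, Banach space, majorizing sequence, semilocal convergence, center-Lipschitz condition.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. We seek a locally unique solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

A Newton step for (1.1) is often followed by a second displacement, which may be a deliberate correction or a computational error. Both situations are described by the inexact two-step Newton-type method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-z_n\qquad(n\ge0), \tag{1.2}$$

studied in [1], [3]. Newton's method is the case $z_n=0$, and the two-step Newton method (see [9]) is the case $z_n=F'(y_n)^{-1}F(y_n)$. Perturbed Newton iterations have a long history [8], [12]. Semilocal theorems under relative residual errors and under uniformly bounded additive errors appear in [6] and [11], respectively, with hypotheses different from the ones below.

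As in [3], we assume that $x_0\in\mathcal D$, that $F'(x_0)$ has a bounded inverse, and that there are constants $a,b,\eta\ge0$ and $L_0,L>0$ such that, for all $x,y\in\mathcal D$,

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{1.3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|, \tag{1.4}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{1.5}$$

$$\|z_n\|\le a\|y_n-x_n\|^{1+b}\quad\text{whenever $y_n$ is defined}. \tag{1.6}$$

Under one further condition on the constants, Argyros and Hilout [3, Theorem 2.2] assert convergence, six error estimates and local uniqueness. Their proof controls a scalar recursion through a family of polynomials, called recurrent functions. It then splits $F(x_{n+1})$ into three terms, one of which requires a bound on $\|F'(y_n)\|$ and hence an a priori bound on the recursion. We know of no other proof.

Our proof linearizes $F$ at $x_n$ and at $x_{n+1}$, and evaluates both linearizations at the same point $y_n$. Subtracting gives a second-order bound on $y_{n+1}-y_n$ in which $F'(y_n)$ does not occur. The scalar part needs only a geometric sum. Assuming that $\mathcal D$ contains the relevant ball, we obtain the following.

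- Theorem 2.2 of [3] holds as stated whenever the denominators of its recursion stay positive. Its hypothesis ensures this if $\eta\le1$, or $a=0$, or $b=0$, or $b\ge1/2$. Only one of the two inequalities in that hypothesis is needed.
- For the remaining constants a denominator can become nonpositive, and the published estimates are then false or undefined. So the proviso above cannot be removed.
- For all constants satisfying the hypothesis, (1.2) converges, with explicit geometric bounds.

The majorant principle is due to Kantorovich [7], and we use it in the sequential form of Ortega [10]. The use of $L_0$ in the denominators and the geometric bound on the steps come from [2], [3]. The normalization $F'(x_0)=I$ rests on affine invariance [4] and is used in the simplified proof of Kantorovich's theorem in [5]. Evaluating a linearization at a chosen comparison point is also a standard device. In the local theory that point is $x^\star$, and in [11] it is $x_0$ or $x^\star$. Here it is the preceding Newton point.

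Section 2 contains the convergence proof. Section 3 treats Newton's method and gives the counterexample.

## 2. Semilocal convergence analysis of the method

We write $\overline U(x_0,r)$ for the closed ball with center $x_0$ and radius $r$, and we put $0^0=1$. Set

$$q=a\eta^b,\qquad H=\tfrac12L(1+q^2)\eta,\qquad \theta=L_0(1+q)\eta .$$

The constants of [3] are the root $\alpha\in(0,1)$ of

$$2L_0(1+a)\alpha^2=L(1+q^2)(1-\alpha), \tag{2.1}$$

together with

$$s^{\star\star}=\Big(\frac1{1-\alpha}+\frac q{1-\alpha^{1+b}}+\alpha\Big)\eta,\qquad c=1+L_0s^{\star\star}.$$

The hypothesis $\max\{\beta,\gamma\}\le2\alpha$ of [3] consists of the two inequalities

$$\gamma/2=H+cq+\alpha\theta\le\alpha, \tag{2.2}$$

$$\beta/2=\alpha H+cq+(\alpha+\alpha^2)\theta\le\alpha. \tag{2.3}$$

Our proof uses only (2.2).

To nonnegative numbers $d_0,d_1,\dots$ we attach

$$e_n=a\,d_n^{1+b},\qquad t_0=0,\qquad s_n=t_n+d_n,\qquad t_{n+1}=s_n+e_n .$$

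We call $\{d_n\}$ *majorizing* if $d_0\ge\eta$ and, for all $n\ge0$,

$$L_0t_{n+1}<1,\qquad d_{n+1}\ge e_n+\frac{L(d_n^2+e_n^2)}{2(1-L_0t_{n+1})}. \tag{2.4}$$

In that case $t_0\le s_0\le t_1\le s_1\le\cdots<1/L_0$, so this chain has a limit, denoted by $s^\star$.

The sequences $\{t_n\}$, $\{s_n\}$ of [3] are the ones attached to

$$d_0=\eta,\qquad d_{n+1}=\frac{L(d_n^2+e_n^2)+2c\,e_n}{2(1-L_0t_{n+1})}. \tag{2.5}$$

We say that (2.5) *breaks down* if $L_0t_{n+1}\ge1$ for some $n$. If it does not break down, then it is majorizing, because $c\ge1$.

**Lemma 2.1.** *Assume (2.2).*

(i) *The sequence $d_n=\alpha^n\eta$ is majorizing, with $s^\star=s^{\star\star}-\alpha\eta$.*

(ii) *If $q\le a$ or $b\ge1/2$, then (2.5) does not break down. It satisfies $d_{n+1}\le\alpha d_n$ and $s^\star\le s^{\star\star}-\alpha\eta$.*

*Proof.* Put $\kappa=L_0\eta/(1-\alpha)$, so that $H=(1+a)\alpha^2\kappa$ by (2.1), and $\theta=(1+q)(1-\alpha)\kappa$. By (2.2),

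$$\alpha\ge\alpha^2\kappa+q+\alpha(1-\alpha)\kappa\ge\alpha(\kappa+q).$$

Hence $\kappa\le1-q$, and so $\theta\le(1-q^2)(1-\alpha)\le1-\alpha$.

Suppose that $0\le d_k\le\alpha^k\eta$ for $k\le n$. Then $e_k\le q\alpha^{kb}d_k\le qd_k$, and therefore

$$\tfrac12L(d_n^2+e_n^2)\le H\alpha^nd_n,\qquad L_0t_{n+1}\le\theta\sum_{k=0}^n\alpha^k\le1-\alpha^n+\theta\alpha^n<1. \tag{2.6}$$

(i) By (2.6) and (2.2),

$$e_n+\frac{L(d_n^2+e_n^2)}{2(1-L_0t_{n+1})}\le\Big(q+\frac H{1-\theta}\Big)d_n\le\frac{q+H}{1-\theta}\,d_n\le\alpha d_n=d_{n+1}.$$

Summing the geometric series $\sum d_n$ and $\sum e_n$ gives the value of $s^\star$.

(ii) We argue by induction. By (2.5) and (2.6), we have $0\le d_{n+1}\le\alpha d_n$ provided that

$$H\alpha^n+cq\,\alpha^{nb}+\alpha\theta\sum_{k=0}^n\alpha^k\le\alpha. \tag{2.7}$$

The left side of (2.7) equals

$$(H+cq+\alpha\theta)+(q-a)\alpha^2\kappa\,(1-\alpha^n)-cq\,(1-\alpha^{nb}).$$

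If $q\le a$, then (2.7) follows from (2.2). If $b\ge1/2$, then $1-\alpha^{nb}\ge\frac12(1-\alpha^n)$ and $c\ge1+\kappa\ge2\kappa$. The subtracted term is then at least $q\kappa(1-\alpha^n)$, and (2.7) follows again. Comparison with (i) gives the bound on $s^\star$. $\square$

**Theorem 2.2.** *Assume (1.3)–(1.6). Let $\{d_n\}$ be majorizing, and suppose that $\overline U(x_0,s^\star)\subseteq\mathcal D$. Then the iterates $x_n$, $y_n$ of (1.2) are well defined, lie in $\overline U(x_0,s^\star)$, and converge to a solution $x^\star\in\overline U(x_0,s^\star)$ of (1.1). For all $n\ge0$,*

$$\begin{aligned}
\|y_n-x_n\|&\le s_n-t_n, &\qquad \|x_{n+1}-y_n\|&\le t_{n+1}-s_n,\\
\|x_{n+1}-x_n\|&\le t_{n+1}-t_n, & \|y_{n+1}-y_n\|&\le s_{n+1}-s_n,\\
\|x_n-x^\star\|&\le s^\star-t_n, & \|y_n-x^\star\|&\le s^\star-s_n .
\end{aligned} \tag{2.8}$$

*If $R\ge s^\star$, $\overline U(x_0,R)\subseteq\mathcal D$ and $L_0(s^\star+R)<2$, then $x^\star$ is the only solution of (1.1) in $\overline U(x_0,R)$.*

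*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the iterates nor the zeros, so we may assume $F'(x_0)=I$. For $x,y\in\mathcal D$ let

$$E(x,y)=F(y)-F(x)-F'(x)(y-x).$$

Integrating (1.5) along the segment from $x$ to $y$ gives $\|E(x,y)\|\le\frac L2\|y-x\|^2$.

We show by induction that $x_n$ and $y_n$ are defined and satisfy $\|x_n-x_0\|\le t_n$ and $\|y_n-x_n\|\le d_n$. For $n=0$ this is (1.3). If it holds for $n$, then $\|x_{n+1}-y_n\|\le e_n$ by (1.6). Hence $\|y_n-x_0\|\le s_n$ and $\|x_{n+1}-x_0\|\le t_{n+1}$, and both points lie in $\overline U(x_0,s^\star)$. By (1.4) and the Neumann series, $F'(x_{n+1})$ has an inverse of norm at most $(1-L_0t_{n+1})^{-1}$, so $y_{n+1}$ is defined.

The definitions of $y_n$ and $y_{n+1}$ give

$$E(x_n,y_n)=F(y_n),\qquad E(x_{n+1},y_n)=F(y_n)+F'(x_{n+1})(y_{n+1}-y_n). \tag{2.9}$$

Subtracting these identities and using (2.4), we get

$$\|y_{n+1}-y_n\|\le\frac{L(d_n^2+e_n^2)}{2(1-L_0t_{n+1})}\le d_{n+1}-e_n .$$

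Thus $\|y_{n+1}-x_{n+1}\|\le d_{n+1}$, and the induction is complete.

Each step of the sequence $x_0,y_0,x_1,y_1,\dots$ is therefore bounded by the corresponding step of the convergent sequence $t_0,s_0,t_1,s_1,\dots$. So the former converges to some $x^\star\in\overline U(x_0,s^\star)$, and the triangle inequality gives all of (2.8). By (2.9), $\|F(y_n)\|\le\frac L2d_n^2\to0$, whence $F(x^\star)=0$.

Finally, let $y^\star\in\overline U(x_0,R)$ be a zero of $F$, and put $v=y^\star-x^\star$. By (1.4),

$$\|v\|=\Big\|\int_0^1\big(I-F'(x^\star+\tau v)\big)v\,d\tau\Big\|\le\frac{L_0(s^\star+R)}2\,\|v\|,$$

which forces $v=0$. $\square$

**Corollary 2.3.** *Assume (1.3)–(1.6) and (2.2).*

(a) (Theorem 2.2 of [3].) *Suppose that (2.5) does not break down, which is automatic if $\eta\le1$, or $a=0$, or $b=0$, or $b\ge1/2$. If $\overline U(x_0,s^\star)\subseteq\mathcal D$, then all conclusions of Theorem 2.2 hold with the $t_n$, $s_n$, $s^\star$ attached to (2.5).*

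(b) *With no further restriction on $a$, $b$, $\eta$, suppose that $\overline U(x_0,s^{\star\star}-\alpha\eta)\subseteq\mathcal D$. Then all conclusions of Theorem 2.2 hold with $d_n=\alpha^n\eta$. In particular,*

$$\|x_n-x^\star\|\le\Big(\frac{\alpha^n}{1-\alpha}+\frac{q\,\alpha^{n(1+b)}}{1-\alpha^{1+b}}\Big)\eta .$$

*Proof.* Each of the conditions $\eta\le1$, $a=0$, $b=0$ implies $q\le a$. Apply Lemma 2.1 and Theorem 2.2. $\square$

**Remark 2.4.** (a) Corollary 2.3(a) contains every true instance of [3, Theorem 2.2]. Indeed, suppose that (2.5) breaks down, and let $n$ be the first index with $L_0t_{n+1}\ge1$. Then $\eta>0$, the numerator in (2.5) is positive, and $s_{n+1}-t_{n+1}$ is undefined or negative. It cannot bound $\|y_{n+1}-x_{n+1}\|$, whatever $F$ is.

(b) Breakdown is possible because of a slip in [3, (2.14)–(2.15)]. The difference of two consecutive recurrent functions contains the factor $1+a\eta^b$, which is recorded there as $1+a$. Suppose that $1+a$ is replaced by $1+q$ in (2.1), and that $s^{\star\star}$, $c$ and (2.2) are formed with the new $\alpha$. Then $H=(1+q)\alpha^2\kappa$, and the term containing $q-a$ disappears from the proof of Lemma 2.1. So with this correction, Lemma 2.1(ii) and Corollary 2.3(a) hold for all $a$, $b$, $\eta$ satisfying (2.2).

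(c) Take $d_0=\eta$ and equality in the second part of (2.4). The right side there is nondecreasing in $d_0,\dots,d_n$. By induction, the resulting sequence lies termwise below every majorizing sequence, so under (2.2) it is itself majorizing, by Lemma 2.1(i). The radius $s^\star$ and the bounds in (2.8) are sums of terms $d_k$ and $e_k$. This choice therefore works for all constants satisfying (2.2), and its radius and bounds are no larger than those of [3] whenever the latter exist.

## 3. Special cases and examples

**Application 3.1 (Newton's method).** Let $a=0$. Then $q=0$, and (2.2) reduces to $L_0\eta\le1-\alpha$, that is,

$$\Big(L+4L_0+\sqrt{L^2+8L_0L}\Big)\eta\le4 .$$

Corollary 2.3(a) thus gives the convergence criterion of [2], restated in [3, Theorem 3.5]. For $L_0=L$ it is Kantorovich's condition $2L\eta\le1$. Equality is allowed, since we used only $L_0t_n<1$ and never $L_0s^\star<1$.

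The following example is not needed for the convergence proof. It shows that the proviso in Corollary 2.3(a) is necessary.

**Example 3.2 (Breakdown under (2.2) and (2.3)).** For $0<p<1/2$ let

$$a=b=p,\qquad\eta=(2p)^{-1/p},\qquad L_0=\frac1{360\,\eta},\qquad L=\frac{0.4356}{\eta}.$$

Then $q=1/2$, $H=0.27225$ and $\theta=1/240$ for every $p$, while

$$(1+p)\alpha^2=98.01\,(1-\alpha),\qquad c=1+\frac1{360}\Big(\frac1{1-\alpha}+\frac1{2(1-\alpha^{1+p})}+\alpha\Big).$$

Put $u_n=d_n/\eta$, $r_n=u_{n+1}/u_n$ and $w_n=1-L_0t_{n+1}$. Recursion (2.5) becomes $u_0=1$ and

$$r_nw_n=0.2178\,u_n\Big(1+\frac{u_n^{2p}}4\Big)+\frac c2\,u_n^{p},\qquad w_n=1-\frac1{360}\sum_{k=0}^n\Big(u_k+\frac{u_k^{1+p}}2\Big). \tag{3.1}$$

These formulas for $\alpha$, $c$, $r_n$, $w_n$ also make sense at $p=0$. Any finite number of steps with positive $w_n$ depends continuously on $p\ge0$.

Consider first $p=0$. Here $\alpha=0.99$ and $cq=0.70970\ldots$. The left sides of (2.2) and (2.3) are $0.98608\ldots$ and $0.98744\ldots$, so both inequalities are strict. Equations (3.1) read $r_nw_n=Hu_n+cq$ and $w_{n+1}=w_n-\theta u_{n+1}$, with $w_0=1-\theta$. They give

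$$(r_{n+1}-r_n)\,w_{n+1}=u_n\,g(r_n),\qquad g(r)=\theta r^2-H(1-r). \tag{3.2}$$

The function $g$ increases on $[0,\infty)$, and direct evaluation gives $r_0>0.986$ and $g(0.986)>0.00023$.

As long as $r_0,\dots,r_n\le1$, we have $u_{n+1}\le1$ and $w_n\ge cq>\theta$, so $0<w_{n+1}\le1$. By induction, (3.2) then yields $r_n>0.986$, $u_n\ge0.986^n$ and

$$r_{n+1}-r_n\ge0.00023\cdot0.986^{\,n}.$$

Since $0.986+0.00023/0.014>1$, this cannot continue for all $n$. Hence there is an $N$ with $w_0,\dots,w_N>0$ and $r_N>1$.

By continuity, these inequalities, as well as (2.2) and (2.3), persist for all sufficiently small $p>0$. Fix such a $p$. By (3.1), $r_n$ increases when $u_n$ increases and the positive number $w_n$ decreases. So $r_n>1$ for $n\ge N$, as long as $w_n>0$. Each such step lowers $w_n$ by at least $u_N/360$, and eventually $w_n\le0$. Thus (2.5) breaks down, contrary to [3, Lemma 2.1].

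Now take $\mathcal D=\mathcal X=\mathcal Y=\mathbb R$, $F(x)=x-\eta$, $x_0=0$ and $z_n=0$. Conditions (1.3)–(1.6), (2.2) and (2.3) hold, and $\mathcal D$ contains every ball. By Remark 2.4(a), the estimate $\|y_n-x_n\|\le s_n-t_n$ of [3, Theorem 2.2] is false or undefined for some $n$. Corollary 2.3(b) still applies to these constants.
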